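# A Short Proof of Expected Convergence for the Randomly Assembled Multi-Block ADMM in Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With three or more blocks updated in a fixed order, the alternating direction method of multipliers (ADMM) can diverge. Mihić, Zhu and Ye [8] showed that if the blocks are redrawn at random in every iteration (RAC-ADMM), the expected iterates converge to a KKT point of an equality-constrained convex quadratic program. Their proof imports a spectral analysis of the randomly permuted ADMM [2, 10]. We give a self-contained proof based on two quadratic identities. The first bounds the average primal sweep by dealing its blocks at random to two copies of one vector. The second gives an explicit norm that the expected iteration does not increase. Singular Hessians, redundant constraints and random block compositions need no separate treatment.

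## 1 Introduction

The problem studied here is the convex quadratic program

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx\qquad\text{s.t.}\quad Ax=b, \tag{1}
$$

where $H\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has arbitrary rank. A pair $z=(x,y)$ is a KKT point if $Hx+c=A^Ty$ and $Ax=b$. For $\beta>0$, the augmented Lagrangian and its Hessian in $x$ are

$$
\mathcal L_\beta(x,y)=\tfrac12x^THx+c^Tx-y^T(Ax-b)+\tfrac\beta2\|Ax-b\|^2,\qquad S=H+\beta A^TA .
$$

Multi-block ADMM alternates one block Gauss–Seidel sweep on $\mathcal L_\beta(\cdot,y)$ with one multiplier update. Its convergence theory for two blocks and separable objectives is classical [4]. With three blocks it can fail even on a nonsingular linear system [1].

Sun, Luo and Ye [10] discovered that a random block order restores convergence in expectation when the objective is zero and $A$ is square and nonsingular. Their key estimate is that a certain averaged sweep matrix has eigenvalues below $4/3$. The final, simplified version of their proof obtains this by induction on the number of blocks, using a theorem on eigenvalues of Jordan products [9]. Chen, Li, Liu and Ye [2] adapted an earlier version of that proof to problem (1) with fixed blocks. Mihić, Zhu and Ye [8] then introduced RAC-ADMM, in which the blocks themselves are random, and deduced its expected convergence from [2].

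Later related work addresses different questions. Cipolla and Gondzio [3] obtain stronger guarantees by allowing several sweeps per multiplier update. Li and Sun [6] determine the complexity of randomly permuted coordinate descent without constraints.

Our purpose is to prove the main theorem of [8], its Theorem 2.2, by a short direct argument. Two ideas are taken from [10]: a sweep is a product of projections, and a random order can be symmetrized by coin tosses. The new ingredient is a quadratic function of two vectors whose mean does not increase at any toss. It yields the constant $4/3$ directly. An energy identity then gives convergence. The proof uses only textbook linear algebra.

Section 2 states the algorithm, proves the theorem and compares the proof with earlier ones. Section 3 is a summary. Results of [8] are numbered as in its arXiv version.

## 2 RAC-ADMM

### 2.1 The algorithm

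Fix a probability distribution on the partitions of $\{1,\dots,n\}$ into $p$ nonempty blocks, and a starting point $z^0=(x^0,y^0)$. Each iteration makes its random choices independently of all earlier ones:

$$
\text{RAC-ADMM}:=\begin{cases}
\text{Draw a partition and put its blocks in uniformly random order }\sigma=(\sigma_1,\dots,\sigma_p).\\[2pt]
\text{Starting from }x^k,\text{ minimize }\mathcal L_\beta(\cdot,y^k)\text{ over }x_{\sigma_1},\dots,x_{\sigma_p}\text{ in turn, obtaining }x^{k+1}.\\[2pt]
y^{k+1}=y^k-\beta(Ax^{k+1}-b).
\end{cases}\tag{2}
$$

The theorem in [8] concerns the uniform distribution on partitions into blocks of equal size. A distribution concentrated on one partition gives the randomly permuted method (RP-ADMM) of [2, 10]. We allow any distribution.

### 2.2 Convergence of RAC-ADMM

We work under the assumption of [8], which says that every block subproblem has a unique solution.

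**Assumption 2.1.** *The principal submatrix $S_{B,B}$ is positive definite for every block $B$ that can occur in (2).*

We also suppose that (1) has a KKT point. This is explicit in [2] and implicit in [8], and the conclusion cannot hold without it.

#### 2.2.1 Preliminaries

I) *Filling the order from both ends*

Let $(B_1,\dots,B_p)$ be an ordered partition drawn as in (2), and toss $p$ independent fair coins. Take a row of $p$ empty slots. For $i=1,\dots,p$, put $B_i$ in the leftmost empty slot if coin $i$ shows heads, and in the rightmost empty slot otherwise. For example, the tosses H, T, T, H, T give $(B_1,B_4,B_5,B_3,B_2)$.

For each outcome of the coins, this applies a fixed permutation to a uniformly random order. Hence the resulting order $\sigma$ again has the distribution used in (2). This is the Bernoulli order of [10, Section 2.5], applied to a list that is already random.

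II) *The expected iteration*

If $(\bar x,\bar y)$ is a KKT point, then

$$
\mathcal L_\beta(\bar x+x,\bar y+y)=\text{const}+\tfrac12x^TSx-y^TAx .
$$

We move the origin to this point, and so assume from now on that $b=0$ and $c=0$.

Let $L_\sigma$ be the matrix obtained from $S$ by setting the blocks $S_{\sigma_i,\sigma_j}$ with $i<j$ to zero. It is block triangular in the order $\sigma$, and invertible by Assumption 2.1. The optimality conditions of the $p$ subproblems together read

$$
L_\sigma(x^{k+1}-x^k)=A^Ty^k-Sx^k. \tag{3}
$$

Put $Q=\mathbb E\,L_\sigma^{-1}$. Since $\sigma$ is independent of $z^k$, we have $\mathbb Ez^k=M^kz^0$, where $M$ is the linear map $(x,y)\mapsto(x^+,y^+)$ given by

$$
x^+=x+Q(A^Ty-Sx),\qquad y^+=y-\beta Ax^+. \tag{4}
$$

Reversing $\sigma$ preserves its distribution and transposes $L_\sigma$, so $Q$ is symmetric. The matrix $L_\sigma+L_\sigma^T$ is the sum of $S$ and the block diagonal part of $S$, so it is positive definite. Therefore

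$$
Q=\tfrac12\,\mathbb E\big[L_\sigma^{-1}(L_\sigma+L_\sigma^T)L_\sigma^{-T}\big]\succ0 .
$$

Consequently the fixed points of $M$ are the solutions of $Sx=A^Ty$, $Ax=0$. These are exactly the KKT points.

#### 2.2.2 Expected convergence of RAC-ADMM

**Theorem 2.2.** *Let problem (1) have a KKT point and let Assumption 2.1 hold. Then, from every starting point, the expected iterates $\mathbb Ez^k$ of (2) converge to a KKT point of (1), at a geometric rate.*

The proof has two steps:

1. The average sweep satisfies $Q^{-1}\succ\frac34S$ (Lemma 2.3).
2. This inequality makes the powers of $M$ converge (Lemma 2.4).

**Lemma 2.3.** *Under Assumption 2.1, $Q^{-1}\succ\frac34S$.*

*Proof.* Write $\langle u,w\rangle=u^TSw$, and let $|u|=\langle u,u\rangle^{1/2}$ be the associated seminorm. The claim is equivalent to $Q^{1/2}SQ^{1/2}\prec\frac43I$, and the matrix on the left is similar to $QS$. So let $QSv=\tau v$ with $\tau>0$ and $v\in\mathbb R^n\setminus\{0\}$. Then $Sv\neq0$, hence $|v|>0$. We must show that $\tau<\frac43$.

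*One block.* Let $R_Bu$ be the result of minimizing $|\cdot|^2$ over the coordinates in $B$, starting from $u$. The map $R_B$ is linear; put $P_B=I-R_B$. The vector $SR_Bu$ vanishes on $B$, and $P_Bw$ vanishes off $B$. Thus $\langle R_Bu,P_Bw\rangle=0$ for all $u,w$, which gives

$$
\langle R_Bu,w\rangle=\langle u,R_Bw\rangle=\langle u,w\rangle-\langle P_Bu,P_Bw\rangle,\qquad |R_Bu|^2=|u|^2-|P_Bu|^2. \tag{5}
$$

Define

$$
F(u,w)=|u|^2+|w|^2-\langle u,w\rangle=|u+w|^2-3\langle u,w\rangle .
$$

Substituting (5) into the first expression for $F$ gives the key identity

$$
\tfrac12F(R_Bu,w)+\tfrac12F(u,R_Bw)=F(u,w)-\tfrac12|P_Bu-P_Bw|^2. \tag{6}
$$

*One sweep.* Generate $\sigma$ as in part I of the preliminaries. Set $u_0=w_0=v$ and

$$
(u_i,w_i)=\begin{cases}(R_{B_i}u_{i-1},\ w_{i-1})&\text{if coin }i\text{ shows heads},\\ (u_{i-1},\ R_{B_i}w_{i-1})&\text{if coin }i\text{ shows tails}.\end{cases}
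$$

Coin $i$ is independent of $(B_i,u_{i-1},w_{i-1})$, so (6) yields

$$
\mathbb EF(u_p,w_p)\le F(v,v)=|v|^2 .
$$

If there are $h$ heads, then $u_p=R_{\sigma_h}\cdots R_{\sigma_1}v$ and $w_p=R_{\sigma_{h+1}}\cdots R_{\sigma_p}v$. Equation (3) with $y^k=0$ shows that $R_{\sigma_p}\cdots R_{\sigma_1}=I-L_\sigma^{-1}S$. Using (5) to move the factors of $w_p$ to the other side, we get

$$
\mathbb E\langle u_p,w_p\rangle=\mathbb E\langle R_{\sigma_p}\cdots R_{\sigma_1}v,v\rangle=\langle(I-QS)v,v\rangle=(1-\tau)|v|^2 .
$$

The second expression for $F$ now gives

$$
\mathbb E|u_p+w_p|^2\le(4-3\tau)|v|^2. \tag{7}
$$

*Strictness.* Block minimizers are unique, so each $R_B$ either fixes a vector or strictly decreases its seminorm. With probability $2^{-p}$ all coins show heads. Then $w_p=v$, and either $u_p=v$ or $|u_p|<|v|$. In both cases $|u_p+w_p|>0$. The left side of (7) is therefore positive, and $\tau<\frac43$. ∎

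**Lemma 2.4.** *Let $Q$ be symmetric positive definite with $Q^{-1}\succ\frac34S$. Then the powers of the map $M$ in (4) converge, at a geometric rate.*

*Proof.* We allow complex vectors. For $z=(x,y)$, set

$$
N=Q^{-1}-\tfrac12S-\tfrac\beta4A^TA,\qquad \xi=y+\tfrac\beta2Ax,\qquad V(z)=x^*Nx+\tfrac1\beta\|\xi\|^2 .
$$

Since $N=Q^{-1}-\frac34S+\frac14H\succ0$, the function $\sqrt V$ is a norm.

By (4), the value of $\xi$ at $Mz$ is $\xi^+=y-\frac\beta2Ax^+$, and $Q^{-1}(x^+-x)=A^Ty-Sx$. Writing $s=x^++x$, we obtain

$$
\xi^+-\xi=-\tfrac\beta2As,\qquad N(x^+-x)=\tfrac12A^T(\xi^++\xi)-\tfrac12Ss. \tag{8}
$$

Multiply the first equation on the left by $\frac1\beta(\xi^++\xi)^*$ and the second by $s^*$. Add them and take real parts. The terms containing $A$ cancel, leaving

$$
V(Mz)-V(z)=-\tfrac12s^*Ss. \tag{9}
$$

Hence the powers of $M$ are bounded.

Now suppose $Mz=\lambda z$ with $|\lambda|=1$ and $\lambda\ne1$. Then (9) gives $s^*Ss=0$. Since $S\succeq\beta A^TA\succeq0$, both $Ss$ and $As$ vanish. The first equation of (8) becomes $(\lambda-1)\xi=0$, so $\xi=\xi^+=0$. The second becomes $(\lambda-1)Nx=0$, so $x=0$. Thus $z=0$.

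So $M$ has bounded powers and no eigenvalue on the unit circle other than possibly $1$. Each of its Jordan blocks is therefore either the $1\times1$ block $(1)$ or has an eigenvalue of modulus less than $1$. The lemma follows. ∎

*Proof of Theorem 2.2.* By the two lemmas, $\mathbb Ez^k=M^kz^0$ converges geometrically. Its limit is a fixed point of $M$, hence a KKT point. ∎

The argument also identifies the limit and determines when the spectral radius $\rho(M)$ is less than $1$.

**Corollary 2.5.** *Under the hypotheses of Theorem 2.2:*

*(a) The limit of $\mathbb Ez^k$ is the KKT point nearest to $z^0$ in the norm $\sqrt V$.*

*(b) $\rho(M)<1$ if and only if $S\succ0$ and $A$ has full row rank.*

*Proof.* (a) Let $\Pi=\lim M^k$ and $e=z^0-\Pi z^0$. Since $\Pi^2=\Pi$, we have $\Pi e=0$. For every KKT point $f$ and every real $t$, (9) gives

$$
V(f)=V(\Pi(f+te))\le V(f+te).
$$

Hence $e$ is orthogonal to the subspace of KKT points in the inner product defined by $V$.

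(b) By Lemma 2.4, $\rho(M)<1$ exactly when $M$ has no nonzero fixed point. If $Sx=A^Ty$ and $Ax=0$, then $x^TSx=0$, so $Sx=0$ and $A^Ty=0$. Conversely, $Sx=0$ implies $Ax=0$. The space of fixed points is thus $\ker S\times\ker A^T$. ∎

Corollary 2.4.1 of [8] asserts that $\rho(M)<1$ whenever $H\succ0$. Part (b) shows that this needs the rank condition on $A$.

#### 2.2.3 The present proof vs. earlier proofs

The table lists the steps of the existing route to Theorem 2.2 and what replaces each of them.

| Task | Earlier argument | Present argument |
|---|---|---|
| The bound $4/3$ | Spectral induction on the number of blocks [2, 10], using in its simplest form a theorem on Jordan products [9] | Identity (6) |
| Random block compositions | Relabeling of variables and Weyl's inequality [8] | No separate step |
| Eigenvalues of $M$ | A correspondence with the eigenvalues of $QS$ when $H=0$ [10], and a further analysis for general $H$ [2] | Equations (8) and (9) |
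| No nontrivial Jordan block at $1$ | A separate proof that this eigenvalue has a complete set of eigenvectors [2] | Immediate from (9) |

The Weyl step in [8] treats the fixed-partition matrices $QS$ as symmetric, which they need not be. For two singleton blocks,

$$
S=\begin{pmatrix}1&1\\1&2\end{pmatrix}\quad\text{gives}\quad QS=\frac14\begin{pmatrix}3&2\\1&3\end{pmatrix}.
$$

That step can be repaired by working with $S^{1/2}QS^{1/2}$, but the present proof does not need it.

The statements of both lemmas are essentially known, and the contribution here lies in their proofs. Lemma 2.3 is the estimate of [10], in the generality of [8]. As for Lemma 2.4, the map (4) is a proximal augmented Lagrangian step with the possibly indefinite proximal matrix $Q^{-1}-S$. The threshold $3/4$ for such methods appears in He, Ma and Yuan [5]. The condition $N\succ0$ corresponds to the convergence condition of Ma, Cai, Jiang and Han [7, Theorem 3.1] for a preconditioned primal-dual method. Those papers treat general convex objectives by longer estimates. In the quadratic case, (8) has the form of the implicit midpoint rule, and (9) is the classical energy computation for that rule.

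#### 2.2.4 Variance of RAC-ADMM

Theorem 2.2 concerns means only, and [8] gives an example in which individual runs are observed not to converge. For completeness we include the sufficient condition for almost sure convergence from [8, Theorem 2.5]. The proof is a condensed form of the one given there. Let $M_\sigma$ be the map (4) with $L_\sigma^{-1}$ in place of $Q$, so that $z^{k+1}=M_\sigma z^k$.

**Theorem 2.6.** *Under the hypotheses of Theorem 2.2, suppose that $T=\mathbb E(M_\sigma\otimes M_\sigma)$ satisfies $\rho(T)<1$. Then $z^k$ converges almost surely to a KKT point.*

*Proof.* By independence, $\mathbb E(z^k\otimes z^k)=T^k(z^0\otimes z^0)$, which decays geometrically. Since $\|z^k\|^2$ is a sum of entries of $z^k\otimes z^k$, it follows that $\mathbb E\sum_k\|z^k\|^2<\infty$. The series is therefore finite almost surely, and $z^k$ tends to the KKT point chosen as origin. ∎

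## 3 Summary

We have proved the expected convergence of RAC-ADMM for equality-constrained convex quadratic programs under the original hypotheses of [8].

- Identity (6) accounts for the effect of randomization. Applying a projection to one of two vectors, chosen by a fair coin, cannot increase the mean of $|u|^2+|w|^2-\langle u,w\rangle$.
- Identity (9) accounts for the multiplier update, whether or not the KKT point is unique. It also identifies the limit as a projection of the starting point onto the KKT set.
- The distribution of the partition plays no role. The same proof covers RP-ADMM, blocks of unequal size, and grouping rules that keep chosen variables together, provided that the partitions are independent and identically distributed and the block order is uniform.
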